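# The Spectral Threshold for Burer's Newton Direction in Sparse Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer's path-following method for sparse semidefinite programming (SDP) uses a Newton direction defined on partial matrices with a chordal pattern. He proved that the direction exists in a Frobenius-norm neighborhood of the central path and asked whether weaker conditions suffice. We determine how far the condition can be weakened in terms of the ratio $\kappa$ of the extreme eigenvalues of $\hat XS$, where $\hat X$ is the maximum-determinant completion of the primal iterate and $S$ is the dual slack. Over patterns of order $n$ and treewidth $w\ge1$, the smallest value of $\ln\kappa$ at which the Newton system can be singular is of order $1/\min\{w,\ln n\}$. For the dense pattern it is $(\pi^2+o(1))/\ln n$. The examples are banded, and they show that in any $\infty$-norm neighborhood of fixed width the method can reach a singular Newton system in one step from the central path. We also show that the factor $\log n$ in the 2-norm perturbation bound for the Cholesky factor improves to $\min\{w,\log n\}$ for perturbations within a chordal pattern, and that this order is optimal.

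**Keywords:** Semidefinite programming, sparsity, matrix completion, Newton direction, triangular truncation.

## 1 Introduction

The primal iterate of an interior-point method for SDP is usually dense, even when the data are sparse. Fukuda et al. [11] avoided this by storing only the entries $X$ in a chordal pattern $F$ and working implicitly with the maximum-determinant completion $\hat X$. Burer [5] then gave a polynomial path-following method that operates entirely on partial matrices. He writes the central path as $L=\sqrt\nu\,V$, where $L$ and $V$ are the sparse Cholesky factors of $S$ and $\hat X^{-1}$, and applies Newton's method to this equation. Later methods for sparse or nonsymmetric cones, such as [2, 8, 16], use other directions.

Burer's Schur complement matrix is nonsymmetric, and its invertibility is not automatic. Theorem 2.10 of [5] establishes it when $\|V^{-1}L-\beta I\|_F\le\beta/6$ for some $\beta>0$. As a condition on the eigenvalue ratio $\kappa$ of $\hat XS$ alone, this covers only $\ln\kappa=\mathcal O(n^{-1/2})$. The first two questions in the conclusion of [5] are whether the hypothesis can be weakened and whether the method can use a wider neighborhood. We know of no later improvement of this hypothesis. Experience with dense SDP suggests that a fixed bound on $\kappa$ should suffice. For instance, the Alizadeh–Haeberly–Overton direction also has a nonsymmetric Schur complement, and Monteiro and Zanjácomo [15] showed that it exists in a 2-norm neighborhood whose width does not depend on $n$.

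We show that no such neighborhood exists for Burer's direction, and we find the width that is available. Let $r(F)$ be the infimum of $\ln\kappa$ over the points at which the Newton system of some SDP with pattern $F$ is singular. If $F$ has treewidth $w$ and its elimination forest has height $h\le n$, then Theorem 4.1 gives
$$
r(F)\ \ge\ \max\left\{\frac{2\pi}{11w+6},\ \frac{\pi^2}{\ln h+12}\right\}.
$$
For the band pattern of order $n$ and bandwidth $w$, Theorem 4.2 constructs examples showing that
$$
r(F)\ \le\ (1+o(1))\left(\frac{2\pi}{w}+\frac{\pi^2}{\ln n}\right)\qquad\text{as }\min\{w,\ln n\}\to\infty .
$$
The worst-case threshold therefore has order $1/\min\{w,\ln n\}$. The constant $\pi^2$ is exact for the dense pattern, and already for bands with $w/\ln n\to\infty$. Section 5 shows that the method can reach singular points of this kind from a perfectly centered start. Our positive results concern the existence of the direction; we claim no new iteration bound.

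The mechanism is as follows. When $\kappa$ is near one, the triangular matrix $V^{-1}L$ is close to a multiple of an orthogonal matrix. That orthogonal matrix need not be close to the identity, and the Newton system can fail once it turns some vector through a right angle. The speed of this rotation is governed by triangular truncation.

For dense matrices, the logarithmic growth of triangular truncation is classical [3, 14], as is its effect on Cholesky factors [9, 10]. Toeplitz matrices are the standard source of such logarithms, and our examples are banded ones. For sparse matrices we need a bound that does not depend on $n$. We obtain it by combining clique decomposition [1] with the method that Culiuc and Treil [7] developed for the matrix-weighted Carleson embedding theorem. When the elimination forest is a path, the bound is closely related to Chen's matrix-weighted Hardy inequality [6].

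A by-product concerns the Cholesky factorization itself. Edelman and Mascarenhas [10] proved $\|\Phi-I\|\le(2\log_2n+4)\|\Phi\Phi^T-I\|$ for lower triangular $\Phi$ with positive diagonal. For $\Phi=V^{-1}L$, with $V$ and $L$ in a common chordal pattern, Corollary 4.4 replaces the logarithm by $\min\{w,\ln n\}$ and shows that this order is attained.

### 1.1 Basic notation and terminology

We keep the notation of [5]. Thus $A\bullet B=\mathrm{tr}(A^TB)$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm. The symmetric and the lower triangular $n\times n$ matrices that vanish outside a pattern $F$ form the spaces $\mathcal S^F$ and $\mathcal L^F$. The subscript $++$ indicates positive definiteness in the first case and a positive diagonal in the second. The orthogonal projection onto $\mathcal S^F$ is $\pi^F$, and $\mathcal S^{F?}_{++}$ is the image under $\pi^F$ of the positive definite cone.

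We use the inequality $|Q\bullet AB|\le\|Q\|\|A\|_F\|B\|_F$, and also $\|J\|_F\le\|J+J^T\|_F/\sqrt2$ for lower triangular $J$. All constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 The Partial Newton System

### 2.1 Chordal patterns and completions

Throughout, $F\subseteq\{1,\dots,n\}^2$ is symmetric, contains the diagonal, and is chordal with perfect elimination ordering $(1,\dots,n)$. This means that each set $K_j\equiv\{i\ge j:(i,j)\in F\}$ is a clique. The treewidth of $F$ is $w\equiv\max_j|K_j|-1$, and we assume $w\ge1$.

In the *elimination forest* (see [13]), the parent of $j$ is the least element of $K_j\setminus\{j\}$, and $j$ is a root if there is no such element. The *height* $h$ is the largest number of vertices on a path from a leaf to a root. Let $D_j$ consist of $j$ and its descendants. If $j$ is the parent of $c$, then $K_c\setminus\{c\}\subseteq K_j$. By induction,
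$$
K_i\subseteq D_j\cup K_j\quad(i\in D_j),\qquad K_i\cap D_j=\emptyset\quad(i\notin D_j). \tag{1}
$$
The matrices whose $(i,j)$ entry vanishes unless $j\in D_i$ form an algebra containing $\mathcal L^F$. For $V\in\mathcal L^F_{++}$, this algebra therefore contains $V^{-1}$ and the space $V^{-1}\mathcal L^F$.

By Grone et al. [12], each $X\in\mathcal S^{F?}_{++}$ has exactly one positive definite completion $\hat X$ with $\hat X^{-1}\in\mathcal S^F$, namely the one of maximum determinant. By a *pair* we mean a point $(X,S)\in\mathcal S^{F?}_{++}\times\mathcal S^F_{++}$. With a pair we associate
$$
V\equiv\mathrm{chol}(\hat X^{-1}),\qquad L\equiv\mathrm{chol}(S),\qquad\Phi\equiv V^{-1}L,\qquad\mu\equiv\rho^2\equiv X\bullet S/n .
$$
Both $V$ and $L$ lie in $\mathcal L^F_{++}$. Conversely, any $V,L\in\mathcal L^F_{++}$ come from the pair $X=\pi^F((VV^T)^{-1})$, $S=LL^T$. The matrices $\hat XS$ and $\Phi\Phi^T$ are similar, and $\kappa=\kappa(X,S)$ denotes the ratio of their largest eigenvalue to their smallest.

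Consider an SDP with cost matrix $C\in\mathcal S^F$ and constraints $\mathcal A(X)_k\equiv A_k\bullet X=b_k$, where $A_1,\dots,A_m\in\mathcal S^F$ are linearly independent. The Jacobian of Burer's central path equations is
$$
H'[A,B,c]=\big(\mathcal A(A),\ \mathcal A^*(c)+B,\ L'(S)[B]-\sqrt\nu\,V'(X)[A]\big).
$$
At a strictly feasible point, and for $\sigma\in[0,1)$, his direction is defined by
$$
H'[\Delta X,\Delta S,\Delta y]=(0,\,0,\,\sigma\rho V-L),\qquad\nu=\rho^2. \tag{2}
$$
By Section 2.3 of [5], the derivatives $L'(S)$ and $V'(X)$ are bijections from $\mathcal S^F$ to $\mathcal L^F$, and
$$
L'(S)^{-1}[N]=NL^T+LN^T,\qquad V'(X)^{-1}[N]=-\pi^F\big(\hat X(NV^T+VN^T)\hat X\big). \tag{3}
$$

### 2.2 A criterion for nonsingularity

We call a pair *regular* if $H'$ is nonsingular for every $\nu>0$ and every choice of linearly independent $A_1,\dots,A_m\in\mathcal S^F$. Otherwise we call it *singular*. Feasibility is no restriction here, since we may take $b=\mathcal A(X)$, $C=S$ and $y=0$. We define
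$$
r(F)\equiv\inf\{\ln\kappa(X,S):(X,S)\text{ is singular}\}.
$$

Put $\mathcal G\equiv-V'(X)^{-1}\circ L'(S)$. Lemma 2.8 of [5] estimates $B\bullet\mathcal GB$ through an expression that is cubic in $\Phi$. A different scaling of $B$ makes the expression linear in $\Phi$.

**Lemma 2.1** *Let $B\in\mathcal S^F$ and $J\equiv V^{-1}L'(S)[B]$. Then $B\bullet\mathcal GB=2q(J)$, where*
$$
q(J)\equiv\Phi\bullet J^TJ+\Phi\bullet J^2 .
$$

**Proof.** Apply (3) with $N=VJ$. This gives $V^{-1}BV^{-T}=J\Phi^T+\Phi J^T$ and $\mathcal GB=\pi^F(V^{-T}(J+J^T)V^{-1})$. Since $B\in\mathcal S^F$,
$$
B\bullet\mathcal GB=(J\Phi^T+\Phi J^T)\bullet(J+J^T)=2\,\Phi\bullet\big((J+J^T)J\big).\qquad∎
$$

**Proposition 2.2** *Let $(X,S)$ be a pair.*

*(a) The pair is regular if and only if $q$ is positive definite on $V^{-1}\mathcal L^F$.*

*(b) Suppose that $q$ takes a negative value on $V^{-1}\mathcal L^F$. Then for each $\sigma\in[0,1)$ there is an SDP with $m=1$ for which $(X,S,0)$ is strictly feasible and (2) has no solution.*

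**Proof.** If $H'[A,B,c]=0$, then $A\bullet B=0$ and $\sqrt\nu A=-\mathcal GB$, so $B\bullet\mathcal GB=0$. When $q$ is positive definite, this forces $B=0$, and then $A=0$ and $c=0$.

Conversely, note that $I\in V^{-1}\mathcal L^F$ and $q(I)=2\,\mathrm{tr}(\Phi)>0$. Hence, if $q$ is not positive definite, some $B\ne0$ satisfies $B\bullet\mathcal GB=0$. With $m=1$ and $A_1=B$, the vector $(-\mathcal GB/\sqrt\nu,\,B,\,-1)$ lies in the kernel of $H'$. This proves (a).

For (b), let $Y\equiv-V'(X)^{-1}[\sigma\rho V-L]$. If $Y$ were zero, then $\Phi=\sigma\rho I$ and $q(J)=\sigma\rho\|J+J^T\|_F^2/2\ge0$. So $Y\neq0$.

The zeros of the indefinite form $B\mapsto B\bullet\mathcal GB$ span $\mathcal S^F$. Indeed, if the form is negative at $B_-$ and positive at $B_+$, then it has two distinct zeros on the line $B_-+tB_+$. Their span contains $B_-$, and the admissible $B_-$ form an open set. We can therefore choose a zero $B$ with $B\bullet Y\ne0$.

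Take $A_1=B$. A solution of (2) would satisfy $B\bullet\Delta X=0$, $\Delta S=-\Delta y\,B$ and $\mathcal G\Delta S+\rho\Delta X=Y$. The inner product of the last equation with $B$ gives $0=B\bullet Y$, a contradiction. ∎

In particular, multiplying $S$ by a positive scalar does not affect regularity. The criterion also lets us replace the Frobenius norm in Theorem 2.10 of [5] by the 2-norm.

**Corollary 2.3** *If $\|\Phi-\beta I\|<\beta/\sqrt2$ for some $\beta>0$, then the pair is regular.*

**Proof.** For lower triangular $J\ne0$ and $M=J+J^T$,
$$
q(J)=\tfrac\beta2\|M\|_F^2+(\Phi-\beta I)\bullet MJ\ge\left(\tfrac\beta2-\tfrac1{\sqrt2}\|\Phi-\beta I\|\right)\|M\|_F^2>0.\qquad∎
$$

The next lemma controls the second term of $q$ when $\kappa$ is near one.

**Lemma 2.4** *If the singular values of $\Phi$ lie in $[e^{-u},e^u]$ and $J$ is lower triangular, then*
$$
\Big|\Phi\bullet J^2-\sum_jJ_{jj}^2/\Phi_{jj}\Big|\le2\sinh(u)\,\|J\|_F^2 .
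$$

**Proof.** By triangularity, the sum equals $\mathrm{tr}(\Phi^{-1}J^2)=\Phi^{-T}\bullet J^2$. The singular value decomposition of $\Phi$ shows that $\|\Phi-\Phi^{-T}\|\le e^u-e^{-u}$. ∎

## 3 Technical Results

Let $\tau=\tau(F)$ be the least constant such that
$$
\|J-J^T\|\le\tau\,\|J+J^T\|\qquad\forall\ V\in\mathcal L^F_{++},\ \ J\in V^{-1}\mathcal L^F. \tag{4}
$$
We first bound $\tau$ and then show that it limits the rotation performed by $\Phi$.

### 3.1 Triangular truncation on a chordal pattern

The first bound is the classical one [3, 14], applied to depths in the elimination forest.

**Proposition 3.1** *$\tau(F)\le(2\ln h+4)/\pi$.*

**Proof.** Let $\delta_j\in\{0,\dots,h-1\}$ be the depth of $j$, and let $M=J+J^T$. Since $J_{ij}=0$ unless $j\in D_i$, we have $(J-J^T)_{ij}=\mathrm{sign}(\delta_j-\delta_i)M_{ij}$.

Put $\theta_l=(2l-1)\pi/h$. For $k\ge1$ we have $\cot(\theta/2)\sin k\theta=1+2\sum_{0<s<k}\cos s\theta+\cos k\theta$. Also $\sum_{l=1}^h\cos s\theta_l=0$ for $0<s<h$. Hence
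$$
\mathrm{sign}(k)=\frac1h\sum_{l=1}^h\cot(\theta_l/2)\sin k\theta_l\qquad(|k|<h).
$$
Multiplying each $M_{ij}$ by $\sin((\delta_j-\delta_i)\theta)$ does not increase the norm. Indeed, up to a factor of modulus one, the result is half the difference of two conjugates of $M$ by diagonal unitary matrices. Using $\cot x\le1/x$ on $(0,\pi/2]$, we conclude that
$$
\tau\le\frac1h\sum_{l=1}^h|\cot(\theta_l/2)|\le\frac4\pi\sum_{l\le h/2}\frac1{2l-1}\le\frac4\pi\Big(1+\frac12\ln h\Big).\qquad∎
$$

The second bound depends only on $w$, even though the matrices $J$ may fill the whole lower triangle. We need the following result.

**Lemma 3.2 (Culiuc and Treil [7, Lemma 2.2])** *Let $k$ be a positive integer. If a polynomial $p$ satisfies $|p(\lambda)|\le\lambda^{-1}(1+\lambda)^k$ for all $\lambda>0$, then $|p(0)|\le e^2k^2$.*

In the proof below, Steps 1 and 2 use chordality to attach a space of dimension at most $w$ to each vertex. Steps 3 and 4 adapt the Bellman function argument of [7], whose use of a parameter is credited there to Nazarov.

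**Proposition 3.3** *$\tau(F)\le4e\,w<11w$.*

**Proof.** Let $J=V^{-1}N$ with $N\in\mathcal L^F$, and put $Z\equiv VV^T$ and $B\equiv NV^T+VN^T$. Both matrices lie in $\mathcal S^F$, and $M\equiv J+J^T=V^{-1}BV^{-T}$. Let $T$ be the strictly lower part of $M$, so that $J-J^T=T-T^T$. It suffices to prove $\|T\|\le2ew$ when $\|M\|<1$.

Let $g_j$ be the $j$-th column of $V^{-T}$. It is supported on $D_j$. These vectors are orthonormal for the form $x^TZy$, and $M_{ij}=g_i^TBg_j$. In particular, $\{g_i:i\in D_j\}$ is a basis of the vectors supported on $D_j$.

*Step 1: localization.* Since $\|M\|<1$, both $Z+B$ and $Z-B$ lie in $\mathcal S^F_{++}$. Their Cholesky factorizations give $Z\pm B=\sum_i\ell_i^\pm(\ell_i^\pm)^T$, with $\ell_i^\pm$ supported on $K_i$. Define a semidefinite inner product and its seminorm by
$$
\langle x,y\rangle_j\equiv\frac12\sum_{i\in D_j}\Big[(x^T\ell_i^+)(y^T\ell_i^+)+(x^T\ell_i^-)(y^T\ell_i^-)\Big],\qquad|x|_j^2\equiv\langle x,x\rangle_j .
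$$
If $y$ is supported on $D_j$, then $y^T\ell_i^\pm=0$ for $i\notin D_j$, by (1). Hence, for such $y$ and every $x$,
$$
y^TZx=\langle x,y\rangle_j,\qquad|y^TBx|\le|x|_j\,|y|_j. \tag{5}
$$
Let $W_j(x)\equiv\sum_{i\in D_j}(g_i^TBx)^2$. The vector $y=\sum_{i\in D_j}(g_i^TBx)g_i$ satisfies $y^TBx=|y|_j^2=W_j(x)$, so (5) gives
$$
W_j(x)\le|x|_j^2. \tag{6}
$$
With sums taken over the children $c$ of $j$, we also have
$$
\sum_c|x|_c^2\le|x|_j^2,\qquad\sum_cW_c(x)=W_j(x)-(g_j^TBx)^2. \tag{7}
$$

*Step 2: dimension.* Let $\mathcal H_j\equiv\{x:g_i^TZx=0\text{ for all }i\in D_j\}$. Suppose that $x\in\mathcal H_j$ vanishes on $K_j\setminus\{j\}$, and let $y$ equal $x$ on $D_j$ and zero elsewhere. Then $x$ and $y$ agree on $D_j\cup K_j$. By (1) and (5),
$$
|x|_j^2=\langle x,y\rangle_j=y^TZx=0 .
$$
Thus the quotient of $\mathcal H_j$ by the null space of $|\cdot|_j$ is a Euclidean space of dimension at most $w$. By (6), the form $W_j$ and the functional $x\mapsto g_j^TBx$ are well defined on this quotient, and the eigenvalues $s_{jk}$ of $W_j$ there lie in $[0,1]$.

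*Step 3: a telescoping inequality.* Fix a unit vector $\xi$, and let $x_j\equiv\sum_i\xi_ig_i$, where $i$ runs over the proper ancestors of $j$. Then $x_j\in\mathcal H_j$ and $(T^T\xi)_j=g_j^TBx_j$. For $\lambda>0$, define
$$
E_j\equiv\min_{y\in\mathcal H_j}\big\{|x_j-y|_j^2+\lambda W_j(y)\big\}.
$$
Let $y_j$ be a minimizer, and put $f_j(\lambda)\equiv g_j^TBy_j$.

For each child $c$ of $j$, we have $x_c=x_j+\xi_jg_j$ and $y_j\in\mathcal H_j\subseteq\mathcal H_c$. Moreover, (5) gives $\langle x_j-y_j,g_j\rangle_j=0$ and $|g_j|_j=1$. Using $y_j$ as a trial vector for every child and applying (7), we obtain
$$
\sum_cE_c\le|x_j-y_j+\xi_jg_j|_j^2+\lambda W_j(y_j)-\lambda f_j(\lambda)^2=E_j+\xi_j^2-\lambda f_j(\lambda)^2 .
$$
At a root, $x_j=0$ and so $E_j=0$. Summing over all $j$ therefore yields
$$
\sum_jf_j(\lambda)^2\le1/\lambda. \tag{8}
$$

*Step 4: extrapolation to $\lambda=0$.* In an orthonormal eigenbasis of $W_j$ on the quotient, the $k$-th coordinate of $y_j$ is that of $x_j$ divided by $1+\lambda s_{jk}$. Hence $p_j(\lambda)\equiv f_j(\lambda)\prod_k(1+\lambda s_{jk})$ is a polynomial, and $p_j(0)=(T^T\xi)_j$. By (8),
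$$
\sum_jp_j(\lambda)^2\le\lambda^{-1}(1+\lambda)^{2w}\qquad\forall\ \lambda>0 .
$$
Lemma 3.2 now gives $\|T^T\xi\|^2\le4e^2w^2$. ∎

### 3.2 The rotation of the Cholesky factor

**Proposition 3.4** *Let $V,L\in\mathcal L^F_{++}$, and suppose that the singular values of $\Phi=V^{-1}L$ lie in $[e^{-u},e^u]$. Then there is an orthogonal matrix $U$ such that $\|\Phi-U\|\le e^u-1$ and, for every $x\ne0$, the angle between $x$ and $Ux$ is at most $\tau u$.*

**Proof.** For $t\in[0,1]$, let $L_t\equiv\mathrm{chol}((1-t)VV^T+tLL^T)\in\mathcal L^F_{++}$ and $J_t\equiv L_t^{-1}\dot L_t$. Then
$$
J_t+J_t^T=L_t^{-1}(LL^T-VV^T)L_t^{-T}.
$$
The eigenvalues of this matrix are $\chi_t(\lambda)\equiv(\lambda-1)/(1-t+t\lambda)$, where $\lambda$ runs over the eigenvalues of $\Phi\Phi^T$. The function $\chi_t$ is increasing, and $\int_0^1\chi_t(\lambda)\,dt=\ln\lambda$. Set
$$
c_t\equiv\tfrac14\big(\chi_t(e^{2u})+\chi_t(e^{-2u})\big),\qquad d_t\equiv\tfrac14\big(\chi_t(e^{2u})-\chi_t(e^{-2u})\big),
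$$
so that $\int_0^1c_t\,dt=0$ and $\int_0^1d_t\,dt=u$.

Write $J_t-c_tI=\Sigma_t+\Omega_t$ with $\Sigma_t$ symmetric and $\Omega_t$ skew-symmetric. Then $\|\Sigma_t\|\le d_t$. Since $J_t-c_tI\in L_t^{-1}\mathcal L^F$, inequality (4) gives $\|\Omega_t\|\le\tau d_t$.

Let $U_t$ solve $\dot U_t=U_t\Omega_t$ with $U_0=I$, and put $U\equiv U_1$. Each $U_t$ is orthogonal. For a unit vector $x$, the curve $U_tx$ on the unit sphere has length at most $\tau u$, which proves the bound on the angle.

Finally, $G_t\equiv\exp(-\int_0^tc_s\,ds)\,V^{-1}L_tU_t^T$ satisfies $G_0=I$ and $\dot G_t=G_t\,(U_t\Sigma_tU_t^T)$. Gronwall's inequality gives $\|G_1-I\|\le e^u-1$, and $G_1=\Phi U^T$. ∎

## 4 The Threshold

### 4.1 Regular pairs

**Theorem 4.1** *Let $F$ have treewidth $w$ and height $h$. Every pair satisfying*
$$
\ln\kappa\le\max\left\{\frac{2\pi}{11w+6},\ \frac{\pi^2}{\ln h+12}\right\}
$$
*is regular.*

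**Proof.** By Propositions 3.1 and 3.3, the hypothesis implies $\ln\kappa\le4u$, where $u\equiv\pi/(2\tau+12)\le\pi/12$. After scaling $S$, we may assume that the singular values of $\Phi$ lie in $[e^{-u},e^u]$. Since $\tau u=\pi/2-6u$, Proposition 3.4 shows that
$$
x^T\Phi x\ge\big(\sin6u-(e^u-1)\big)\|x\|^2\qquad\forall\ x.
$$
Now $\Phi\bullet J^TJ$ is the sum of $x^T\Phi x$ over the rows $x^T$ of $J$. Together with Lemma 2.4, this gives
$$
q(J)\ge\big(\sin6u-(e^u-1)-2\sinh u\big)\|J\|_F^2
$$
for all lower triangular $J$. For $0<u\le\pi/12$, concavity gives $\sin6u\ge12u/\pi>3.8u$, and convexity gives $e^u-1+2\sinh u<3.2u$. So $q$ is positive definite, and Proposition 2.2(a) applies. ∎

### 4.2 Singular pairs

For $1\le w<n$, let $F_{n,w}\equiv\{(i,j):|i-j|\le w\}$. This pattern has treewidth $w$ and height $n$, and $F_{n,n-1}$ is the dense pattern. We take $\Phi$ to be a Toeplitz matrix whose symbol has modulus close to one on the unit circle but has argument greater than $\pi/2$ at one point. We then choose a matrix $J\in V^{-1}\mathcal L^F$ whose rows oscillate at that frequency.

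**Theorem 4.2** *Let $1\le w<n$ and $\omega\equiv\min\{w,\ln n\}$. For $F=F_{n,w}$, there is a pair with*
$$
\ln\kappa\le\big(1+\mathcal O(\omega^{-1/3})\big)\left(\frac{2\pi}w+\frac{\pi^2}{\ln n}\right) \tag{9}
$$
*at which $q$ takes a negative value on $V^{-1}\mathcal L^F$. Consequently, for each $\sigma\in[0,1)$ there is an SDP with one constraint whose Newton system (2) has no solution at this strictly feasible pair.*

**Proof.** The last statement follows from Proposition 2.2(b).

With $e_1,e_2$ the first two coordinate vectors, the choice $V=I$, $L=I+2e_2e_1^T$ and $J=e_2(e_1-e_2)^T$ gives $q(J)=-1$ and $\kappa=(1+\sqrt2)^4$. This proves (9) when $\omega$ is bounded, so we may assume that $\omega$ exceeds a large absolute constant. In the rest of the proof, $\mathrm i=\sqrt{-1}$.

*Step 1: the construction.* Set
$$
p\equiv\lfloor w/2\rfloor-1,\qquad\eta\equiv\omega^{-1/3},\qquad\varepsilon\equiv\tan\frac{\pi/2+\eta}{2p},\qquad s\equiv\frac{\ln n-2\ln\ln n}{p},
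$$
and let $a_k\equiv e^{-ks}/\ln n$ for $k=1,\dots,p$. Then $p\varepsilon=\pi/4+\mathcal O(\eta)$ and
$$
(\ln n)/n=a_p\le a_k\le1/\ln n .
$$
Define
$$
P_k^\pm(z)\equiv(1+a_k)\pm2\varepsilon a_kz+(1-a_k)z^2,\qquad P^\pm\equiv\prod_{k=1}^pP_k^\pm,\qquad\varphi\equiv P^+/P^- .
$$
Let $R$ be the $n\times n$ matrix with ones on the first subdiagonal and zeros elsewhere, and take
$$
V\equiv(I+R^2)P^-(R),\qquad L\equiv(I+R^2)P^+(R),\qquad J\equiv V^{-1}RP^-(R).
$$
Since $2p+2\le w$, we have $V,L\in\mathcal L^F_{++}$ and $J\in V^{-1}\mathcal L^F$. Moreover,
$$
\Phi=\varphi(R),\qquad J=R(I+R^2)^{-1}=R-R^3+R^5-\cdots,\qquad\|J\|_F^2=\lfloor n^2/4\rfloor .
$$

*Step 2: the modulus of $\varphi$.* For $z=e^{\mathrm i\theta}$,
$$
P_k^\pm(z)=2z\,(\zeta_k\pm\varepsilon a_k),\qquad\zeta_k\equiv\cos\theta-\mathrm ia_k\sin\theta,\qquad|\zeta_k|\ge a_k. \tag{10}
$$
The polynomial $(1+a_k)+(1-a_k)z^2$ has no zero in the closed unit disk. Since $\varepsilon<1$, Rouché's theorem shows that $P_k^\pm$ has none either. Thus $\varphi$ and $1/\varphi$ are analytic on the closed disk.

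By (10),
$$
\ln|\varphi(z)|=\sum_k\mathrm{artanh}(t_k),\qquad t_k\equiv\frac{2\varepsilon a_k\cos\theta}{|\zeta_k|^2+\varepsilon^2a_k^2}.
$$
This sum is zero when $\cos\theta=0$. Otherwise, the inequality $|\zeta_k|^2\ge(1-a_k^2)(\cos^2\theta+a_k^2)$ gives
$$
|t_k|\le\bar\varepsilon\ \mathrm{sech}\big(\ln|\cos\theta|-\ln a_k\big),\qquad\bar\varepsilon\equiv\varepsilon/(1-a_1^2)<1 .
$$
The function $\mathrm{sech}$ is unimodal, with maximum $1$ and integral $\pi$. Its sum over an arithmetic progression with difference $s$ is therefore at most $1+\pi/s$. By the convexity of $\mathrm{artanh}$ on $[0,1)$,
$$
\big|\ln|\varphi(z)|\big|\le u\equiv(1+\pi/s)\,\mathrm{artanh}(\bar\varepsilon)\qquad(|z|=1).
$$

If $f$ is analytic on the closed disk, then $f(R)$ is a compression of multiplication by $f$ on the circle, so $\|f(R)\|\le\max_{|z|=1}|f(z)|$. Applying this to $\varphi$ and $1/\varphi$ shows that the singular values of $\Phi$ lie in $[e^{-u},e^u]$. Hence
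$$
\ln\kappa\le4u=(1+\mathcal O(\eta))\left(\frac\pi p+\frac{\pi^2}{ps}\right).
$$
This proves (9), and it also shows that $u=\mathcal O(1/\omega)$.

*Step 3: the argument of $\varphi$.* At $\theta=\pi/2$, equation (10) gives
$$
\varphi(\mathrm i)=\left(\frac{1+\mathrm i\varepsilon}{1-\mathrm i\varepsilon}\right)^p=e^{\mathrm i(\pi/2+\eta)}=-\sin\eta+\mathrm i\cos\eta .
$$
Because $\varphi$ has real coefficients, we can write
$$
\varphi(z)=-\sin\eta+z\cos\eta+(1+z^2)\psi(z), \tag{11}
$$
where $\psi(z)=\sum_j\psi_jz^j$ is analytic on the closed disk. From (10) and $|d\zeta_k/d\theta|\le1$, we obtain
$$
\left|\frac{d}{d\theta}\varphi(e^{\mathrm i\theta})\right|\le e^u\sum_k\frac{2\varepsilon a_k}{|\zeta_k+\varepsilon a_k|\,|\zeta_k-\varepsilon a_k|}\le\frac{2e^up\varepsilon}{(1-\varepsilon)^2a_p}=\mathcal O(1/a_p).
$$
On the circle, the function $(1+z^2)\psi(z)$ is thus bounded by an absolute constant, is $\mathcal O(1/a_p)$-Lipschitz, and vanishes at $\pm\mathrm i$. Since $|1+z^2|=2|\cos\theta|$, it follows that
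$$
|\psi(e^{\mathrm i\theta})|=\mathcal O\big(\min\{1/a_p,\ 1/|\cos\theta|\}\big).
$$
Parseval's identity gives $\sum_j\psi_j^2=\mathcal O(1/a_p)$. Consequently,
$$
\|R\psi(R)\|_F^2\le n\sum_j\psi_j^2=\mathcal O(n^2/\ln n). \tag{12}
$$

*Step 4: the sign of $q(J)$.* By (11),
$$
J\Phi=-(\sin\eta)J+(\cos\eta)JR+R\psi(R).
$$
The matrix $J$ is supported on odd subdiagonals and $JR$ on even ones, so $J\bullet JR=0$. Using (12), we find
$$
\Phi\bullet J^TJ=J\bullet(J\Phi)\le\big(-\sin\eta+\mathcal O((\ln n)^{-1/2})\big)\|J\|_F^2 .
$$
Since $J$ has zero diagonal, Lemma 2.4 gives $\Phi\bullet J^2\le2\sinh(u)\|J\|_F^2$. Therefore
$$
q(J)\le\big(-\sin(\omega^{-1/3})+\mathcal O(\omega^{-1/2})\big)\|J\|_F^2,
$$
which is negative when $\omega$ is large. ∎

### 4.3 Sharpness

Theorems 4.1 and 4.2 together give the main result.

**Theorem 4.3** *Let $1\le w<n$.*

*(a) The minimum of $r(F)$ over the chordal patterns of order $n$ and treewidth $w$ is $\Theta(1/\min\{w,\ln n\})$. The band pattern $F_{n,w}$ attains this order.*

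*(b) If $n\to\infty$ and $w/\ln n\to\infty$, then $r(F_{n,w})=(\pi^2+o(1))/\ln n$. In particular, this holds for the dense pattern.*

The same estimates give the worst-case sensitivity of a sparse Cholesky factor.

**Corollary 4.4** *Let $Z,S\in\mathcal S^F_{++}$ have Cholesky factors $V$ and $L$. Then*
$$
\|V^{-1}(L-V)\|\le\left(5+\min\Big\{11w,\ \frac{2\ln h+4}\pi\Big\}\right)\|V^{-1}(S-Z)V^{-T}\| .
$$
*For $F=F_{n,w}$, the best possible factor in this inequality is $\Theta(\min\{w,\ln n\})$.*

**Proof.** The two norms are $\|\Phi-I\|$ and $\gamma\equiv\|\Phi\Phi^T-I\|$. If $\gamma>1/2$, then $\|\Phi-I\|\le1+\sqrt{1+\gamma}\le5\gamma$. If $\gamma\le1/2$, apply Proposition 3.4 with $u=-\frac12\ln(1-\gamma)$. Since $u\le e^u-1\le\gamma$ and $\|U-I\|\le\tau u$, we get $\|\Phi-I\|\le(\tau+1)\gamma$. The inequality now follows from Propositions 3.1 and 3.3.

For the lower bound, take the pair of Theorem 4.2 and scale $S$ so that $\|\Phi\|=1$. Then $\gamma=1-1/\kappa\le\ln\kappa=\mathcal O(1/\omega)$, whereas $\|\Phi-I\|\ge1/\sqrt2$ by Corollary 2.3. ∎

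## 5 Consequences for the Algorithm

For $\beta\in(0,1)$, the $\infty$-norm neighborhood $\mathcal N_\infty(\beta)$ consists of the strictly feasible points at which every eigenvalue of $\hat XS$ lies in $[(1-\beta)\mu,(1+\beta)\mu]$. Since $\mu$ is the mean of these eigenvalues, it contains every strictly feasible point with $\kappa\le1+\beta$.

Algorithm SDP of [5] may take any step along the direction (2) that ends in its neighborhood. One might hope that the algorithm, run in $\mathcal N_\infty(\beta)$ from a centered point, would never meet a singular system. The next proposition rules this out. We write $\oplus$ for the block-diagonal sum of matrices or patterns.

**Proposition 5.1** *Let $(X,S)$ be a singular pair for $F$, let $\bar\kappa>\kappa(X,S)$, and let $\sigma\in[0,1)$. Then there are an SDP with pattern $F\oplus F$ and $m=2$, a point on its central path, and a step-size $\alpha>0$ with the following properties. The step along the direction (2) reduces the duality gap. Every point of the step is strictly feasible and has $\kappa<\bar\kappa$. The Jacobian $H'$ is singular at the endpoint.*

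**Proof.** Let $\mu=X\bullet S/n$, and consider the following equation in $Z\in\mathcal S^F_{++}$:
$$
X+\varepsilon\,\pi^F(Z^{-1}SZ^{-1})=(1+\varepsilon\mu)\,\pi^F(Z^{-1}). \tag{13}
$$
For $\varepsilon=0$, it is solved by $Z=\hat X^{-1}$. The derivative of $Z\mapsto\pi^F(Z^{-1})$ is negative definite on $\mathcal S^F$. By the implicit function theorem, (13) has a solution for small $\varepsilon>0$, and this solution tends to $\hat X^{-1}$ as $\varepsilon\to0$. Put
$$
X^0\equiv\pi^F(Z^{-1}),\qquad D_X\equiv X-X^0,\qquad D_S\equiv\varepsilon S-Z,\qquad\alpha\equiv\frac{1-\varepsilon\mu}{2(1-\sigma)} .
$$
For small $\varepsilon$, we have $\alpha>0$ and $D_S\ne0$. The inner product of (13) with $Z$ reads $X\bullet Z+\varepsilon X^0\bullet S=(1+\varepsilon\mu)n$, which is equivalent to $D_X\bullet D_S=0$.

At the pair $(X^0,Z)$, we have $V=L$ and $\rho=1$. By (3), the third equation of (2) at this pair is equivalent to
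$$
\Delta X+\pi^F(Z^{-1}\Delta S\,Z^{-1})=-2(1-\sigma)X^0 .
$$
By (13), it is satisfied by $(D_X,D_S)/\alpha$.

The pair $(X,\varepsilon S)$ is singular, so its operator $\mathcal G$ satisfies $B\bullet\mathcal GB=0$ for some $B\ne0$. Define the SDP by
$$
A_1\equiv D_S\oplus D_S,\qquad A_2\equiv B\oplus(-B),\qquad b\equiv\mathcal A(X^0\oplus X^0),\qquad C\equiv Z\oplus Z .
$$
The two constraint matrices are nonzero and orthogonal. The point $(X^0\oplus X^0,Z\oplus Z,0)$ lies on the central path, so (2) has a unique solution there by Corollary 2.3. Since $D_X\oplus D_X$ is orthogonal to $A_1$ and $A_2$, that solution has
$$
\Delta X=(D_X\oplus D_X)/\alpha,\qquad\Delta S=A_1/\alpha .
$$

The step of size $\alpha$ ends at $(X\oplus X,\ \varepsilon S\oplus\varepsilon S)$ and multiplies the duality gap by $\varepsilon\mu<1$. At the endpoint, $(\mathcal GB)\oplus(-\mathcal GB)$ is orthogonal to both $A_1$ and $A_2$. As in the proof of Proposition 2.2(a), this gives a nonzero vector in the kernel of $H'$.

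Strict feasibility along the step follows from convexity. As $\varepsilon\to0$, the completion of $X^0+tD_X$ tends to $\hat X$, uniformly for $t\in[0,1]$. Also, $Z+tD_S$ lies between $1-o(1)$ and $1+o(1)$ times $(1-t)\hat X^{-1}+t\varepsilon S$ in the semidefinite order, again uniformly. The product of $\hat X$ with this last matrix has eigenvalues $1-t+t\varepsilon\lambda$, where $\lambda$ runs over the eigenvalues of $\hat XS$. The ratio of any two of them is at most $\kappa(X,S)$. Hence $\kappa<\bar\kappa$ along the whole step when $\varepsilon$ is small. ∎

Applying this proposition to the pair of Theorem 4.2 gives the following.

**Corollary 5.2** *For every $\beta\in(0,1)$ and $\sigma\in[0,1)$, there is an SDP with two constraints, bandwidth $\mathcal O(1/\beta)$ and order $e^{\mathcal O(1/\beta)}$ on which some step along the direction (2) starts on the central path, stays in $\mathcal N_\infty(\beta)$, and ends at a point where $H'$ is singular.*

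Since $\kappa\le(1+\beta)/(1-\beta)$ on $\mathcal N_\infty(\beta)$, Theorem 4.1 shows that, as $\beta\to0$, any such example needs both the treewidth and $\ln n$ to be at least a constant multiple of $1/\beta$.

## 6 Concluding Remarks

The hypothesis of Burer's nonsingularity theorem can be weakened to $\ln\kappa\le c/\min\{w,\ln n\}$ for an absolute constant $c>0$. No condition in terms of $\kappa$, $w$ and $n$ can improve on this by more than a constant factor. In particular, the method is not well defined for all SDPs in any $\infty$-norm neighborhood of fixed width. This does not exclude step-size rules designed to avoid the singular points, or wider neighborhoods for other directions.

The dependence on $h$ gives the ordering a role beyond reducing fill. A graph of treewidth $w$ has an ordering whose elimination forest has height $\mathcal O(w\log n)$ [4]. For the resulting chordal extension, Theorem 4.1 gives a threshold of at least $\pi^2/(\ln w+\ln\ln n+\mathcal O(1))$. For a band of width about $\ln n$, reordering thus raises the threshold from order $1/\ln n$ to at least order $1/\ln\ln n$, at the price of additional fill.

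Two questions remain. When $1\ll w\ll\ln n$, our bounds differ by a factor of about eleven, and we do not know the exact constant. We also do not know a combinatorial quantity that gives the order of $r(F)$ for each individual pattern.
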